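\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{myblock}[1]{colback=black!6,colframe=black,title={#1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The Least Gain from Manipulating a Learning Principal in Multi-Stage Contracts with Private Gaussian Shocks}
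\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal (she) offers linear incentives for $T$ stages to an agent (he) who does not discount the future. She wants to learn his type from his actions and deploy a type-dependent target incentive, and she may impose any reward or penalty at the end. The agent's cost is smooth, strongly convex, and affine in an identifiable finite-dimensional type. Before each action he privately sees a Gaussian shock. We determine how much he must be able to gain by deviating from his myopic best responses, over all deterministic contracts with worst-case regret $o(T)$. If the target has a strongly convex information rent, the least total gain, averaged over types, converges to an explicit finite constant. The constant depends on the Fisher information, the cost of imitating nearby types, and the curvature of the rent. It is attained with finite penalties and regret $O(\log T)$. If the principal steers all types to one set point with regret $O(T^{1-\alpha})$, $0<\alpha<1$, the least gain has order $\log T$. If the target has no convex rent, the gain is at least linear in $T$.
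\end{abstract}

\section{Introduction}

Insurers, traffic planners and grid operators increasingly set a user's incentives from his recorded behavior. A user who expects this has a reason to distort the record. The planner therefore needs a contract that reacts to what it learns and still makes it worthwhile for the user to respond to each incentive at face value.

\citet{dahleh} call this behavior \emph{truthful play} and study it in a two-stage Stackelberg game. With a continuum of types, they find that only a constant second-stage incentive induces it. They offer two remedies: a discrete type space, and an \emph{adjustment} collected at the end of the game. Their adjustment is infinite unless both actions are exact best responses of a single type. Both remedies use the fact that one action reveals the type. In practice behavior also reflects circumstances, such as the day's traffic, that only the agent sees. The type must then be estimated over many stages, and a truthful agent is never exactly consistent. How close to truthful can a learning contract be in that case?

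Earlier work leaves this question open. Adaptive incentive design handles noisy responses but treats agents as myopic \citep{ratliff,vasileiou}. \citet{amin} and \citet{haghtalab} limit manipulation by exploiting the agent's discounting, which is unavailable when he is fully patient. \citet{guclu} find the minimax regret in a quadratic game where the agent's deviations are limited by an exogenous budget. With transfers, Groves payments bound the gain from manipulating a welfare-maximizing algorithm by its suboptimality \citep{tanaka}. Here that bound is a cumulative regret, which grows with the horizon. Statistical tests give approximate incentive compatibility on a per-stage basis \citep{radner}. Dynamic mechanism design obtains exact incentive compatibility by asking the agent to report his private information \citep{pavan}. In the present setting, as in \citet{dahleh}, the principal sees only actions.

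In this paper we compute the least total \emph{manipulation gain} that a deterministic no-regret contract can leave to the agent. We allow vector actions and types, arbitrary history dependence, and arbitrary adjustments. Costs are smooth, strongly convex and affine in the type, and the mean response to any incentive identifies the type. Shocks are Gaussian and are seen by the agent before he acts. The answer depends on the information rent generated by the principal's target.
\begin{itemize}
\item If the rent is strongly convex, the least prior-averaged gain converges to the average of an explicit function $\Psi$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For the scalar cost $\theta\phi(e)$ of \citet{dahleh} and shocks of variance $\sigma^2$,
\begin{equation}\label{eq:scalar}
\Psi(\theta)=\tfrac12\,\sigma^2\,\theta\phi''\big(e^*(\theta)\big)\,\big(J-1-\log J\big).
\end{equation}
Here $e^*(\theta)$ is the target effort, and $J$ is the sensitivity of effort to the type under the target, divided by the same sensitivity under a frozen incentive. The limit vanishes only if the target does not react. On the other hand, the gain over the \emph{whole} relationship stays bounded, however long it lasts.
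\item If the principal regulates all types to one set point, and her regret is $O(T^{1-\alpha})$ for some $\alpha\in(0,1)$, the least gain has order $\log T$ (Theorem~\ref{thm:log}).
\item If no convex rent exists, the gain is at least linear in $T$ (Theorem~\ref{thm:lower}).
\end{itemize}

The third statement is the dynamic form of the static condition of \citet{rochet}. The contribution lies in the first two, which static screening cannot distinguish.

The proofs use several known ideas. Deviations that preserve the law of the observations cannot be deterred by transfers \citep{rahman}, and ours resemble the inconspicuous trading of an insider \citep{kyle,back}. Letting the agent see the noise before acting follows \citet{edmans}, and the resulting freedom to shape the law of output goes back to \citet{holmstrom}. We price that freedom with the inequality of \citet{talagrand}. The optimal contract is built around a Gaussian instance of the drift of \citet{follmer}.

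\section{Problem Definition}

This section fixes notation, describes the stage game and the principal's target, and then defines the multi-stage contract.

\subsection{Notations and Preliminaries}

We write $|\cdot|$ for the Euclidean or operator norm, $\D$ for a Jacobian, $\KL$ for relative entropy, and $D_h(x,y)=h(x)-h(y)-\nabla h(y)^\top(x-y)$ for the Bregman divergence. For a finite sequence $x$, let $\|x\|^2=\sum_t|x_t|^2$ and $\|x\|_\infty=\max_t|x_t|$. Let $\psi(x)=x-1-\log x$, with $\psi(0)=+\infty$. Positive constants $K,\kappa$ may change from line to line. They, and the terms $O(\cdot)$ and $o(\cdot)$, are uniform in the type and in the agent's strategy. The notation $\tilde O$ hides powers of $\log T$.

We use three standard tools. First, if $\nu=\mathcal N(x,I)$, then every probability measure $\mu$ has a coupling with $\nu$ whose mean squared distance is at most $2\KL(\mu\|\nu)$ \citep{talagrand}. Optimal couplings can be chosen measurably in a parameter \citep[Corollary~5.22]{villani}.

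Second, let $\xi_t$ be standard Gaussian and independent of the past, and let $h_t$ be determined by the past. The exponential martingale inequality states that
\begin{equation}\label{eq:mart}
\Pr\Big(\max_{t\le T}\Big|\sum_{s\le t}h_s^\top\xi_s\Big|>x\sqrt v,\ \|h\|^2\le v\Big)\le2\exp(-x^2/2).
\end{equation}
If $h_t(\vartheta)$ is uniformly bounded and Lipschitz in a parameter $\vartheta$ ranging over a compact subset of $\R^k$, chaining \citep[Theorem~8.1.6]{vershynin} gives
\begin{equation}\label{eq:chain}
\Pr\Big(\sup_\vartheta\Big|\sum_{s\le t}h_s(\vartheta)^\top\xi_s\Big|>x\sqrt t\Big)\le K\exp(-\kappa x^2).
\end{equation}

Third, by Gr\"onwall's inequality, if $|x_t|\le|y_t|+\frac KT\sum_{s<t}|x_s|$ for $t\le T$, then $\|x\|=O(\|y\|)$ and $\|x\|_\infty=O(\|y\|_\infty)$.

\subsection{Single-stage Game and Target Incentive}

The type space $\Theta\subset\R^k$ and the incentive set $U\subset\R^d$ are compact and convex with nonempty interiors. The principal announces $u\in U$. The agent sees a shock $\xi\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$, and chooses an effort $e\in\R^d$. The principal observes the action $a=e+\xi$. The agent's utility is
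\[
u^\top a-c(e,\theta),\qquad c(e,\theta)=\phi_0(e)+\theta^\top\phi(e).
\]
For $d=k=1$ and $\phi_0=0$, this is the utility of \citet{dahleh} with a shock added. Let $e_\theta(u)$ maximize $u^\top e-c(e,\theta)$, and let $V(u,\theta)$ be the maximum. The principal has a \emph{target} $u^*(\theta)$, the incentive she would offer if she knew the type. We write $e^*(\theta)=e_\theta(u^*(\theta))$. The following assumption holds throughout.

\begin{assum}\label{as:main}
The functions $\phi_0,\phi$ are $C^4$, and for some $m\in(0,1]$:
\begin{enumerate}
\item[(i)] $mI\preceq\nabla^2_ec(e,\theta)\preceq m^{-1}I$ on $\R^d\times\Theta$;
\item[(ii)] $|e_\theta(u)-e_{\theta'}(u)|\ge m|\theta-\theta'|$ for $u\in U$ and $\theta,\theta'\in\Theta$;
\item[(iii)] $u^*$ is $C^2$ near $\Theta$ and maps $\Theta$ into the interior of $U$.\hfill$\diamond$
\end{enumerate}
\end{assum}

The response $e_\theta(u)$ is then $C^3$ in $(u,\theta)$. Put $A=\D_\theta e_\theta(u)$ and $H=\nabla_e^2c(e_\theta(u),\theta)$. By (ii), $A^\top A\succeq m^2I$. The envelope theorem and the first-order condition give
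\begin{equation}\label{eq:env}
\nabla_\theta V=-\phi(e_\theta(u)),\qquad\nabla^2_\theta V=A^\top HA,\qquad\D_u\nabla_\theta V=A^\top.
\end{equation}
When no incentive is specified, $A$ and $H$ are evaluated at $(u^*(\theta),\theta)$. Define $q(\theta)=-\phi(e^*(\theta))$ and
\[
\cI=\sigma^{-2}A^\top A,\qquad M=A^\top HA,\qquad R=\D q=M+A^\top\D u^*.
\]
The matrix $\cI$ is the Fisher information in one action. Imitating the nearby type $\theta+y$ for one stage costs about $\frac12y^\top My$.

\begin{defn}
The target is \emph{implementable} if $q=\nabla r$ for a convex function $r$ on $\Theta$, called the \emph{rent}. It is \emph{strictly implementable} if moreover $R=\nabla^2r\succ0$ on $\Theta$.\hfill$\diamond$
\end{defn}

For an implementable target let $\bar M=\cI^{-1/2}M\cI^{-1/2}$, $\bar R=\cI^{-1/2}R\,\cI^{-1/2}$, and
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\frac12\sup_{C\succ0}\Big[\tr(\bar M\log C)+\tr\big(\bar R(I-C)\big)\Big].
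\end{equation}
Maximizing first over the eigenvalues of $C$ gives
\begin{equation}\label{eq:basis}
\Psi(\theta)=\frac12\sup_{(y_i)}\sum_{i=1}^k(y_i^\top\bar My_i)\,\psi\Big(\frac{y_i^\top\bar Ry_i}{y_i^\top\bar My_i}\Big),
\end{equation}
where $(y_i)$ ranges over orthonormal bases. Thus $\Psi\ge0$, and $\Psi$ is finite iff $R\succ0$. It vanishes iff $R=M$, which for $k=d$ means $\D u^*=0$. The supremum in \eqref{eq:Psi} is known in quantum information as a variational form of the measured relative entropy \citep{berta}.

\begin{exmp}
Take $c=\theta\phi(e)$ with $\Theta,U\subset(0,\infty)$. Then \eqref{eq:basis} reduces to \eqref{eq:scalar}, with $J=R/M=(e^*)'/A$. Suppose that $u^*$ is the Stackelberg incentive, so that $e^*(\theta)$ maximizes $\rho(e)-\theta e\phi'(e)$ for a smooth expected benefit $\rho$. If $e^*>0$, differentiating the first-order condition gives $(e^*)'<0$, and the target is strictly implementable. For $\phi(e)=e^2/2$ and $\rho(e)=e-e^2/2$,
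\[
u^*(\theta)=\frac{\theta}{1+2\theta},\qquad
\Psi(\theta)=\frac{\sigma^2\theta}2\Big[\log\Big(1+\frac1{2\theta}\Big)-\frac1{1+2\theta}\Big].\qquad\diamond
\]
\end{exmp}

\subsection{Multi-stage Contract with Unknown Type}

The type is fixed and known only to the agent. The shocks $\xi_1,\dots,\xi_T$ are independent.

\begin{myblock}{Multi-stage contract with adjustment}
\begin{enumerate}
\item The principal commits to Borel functions $u_t(a_1,\dots,a_{t-1})\in U$ and to a Borel adjustment $\pi(a_1,\dots,a_T)\in\R\cup\{+\infty\}$.
\item At each stage $t\le T$, the agent sees $u_t$ and $\xi_t$ and chooses $e_t$. The principal observes $a_t=e_t+\xi_t$.
\item After stage $T$, the agent pays $\pi(a)$, where $a=(a_1,\dots,a_T)$.
\end{enumerate}
\end{myblock}

\emph{Truthful play} is $e_t=e_\theta(u_t)$ for all $t$. It induces a law $P_\theta$ of $a$, with expectation $\E_\theta$, which is equivalent to Lebesgue measure. The only restriction on the adjustment is $\sup_\theta\E_\theta|\pi|<\infty$ for each horizon. A \emph{strategy} chooses $e_t$ from $\xi_1,\dots,\xi_t$ and private randomness, in such a way that $\|e\|^2$ and $\pi(a)$ are integrable.

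Given a strategy of type $\theta$, define the deviation $\delta_t=e_t-e_\theta(u_t)$ and the stage loss $L_t=D_{c(\cdot,\theta)}(e_t,e_\theta(u_t))$. Then $\frac m2|\delta_t|^2\le L_t\le\frac1{2m}|\delta_t|^2$. Since $\E[u_t^\top\xi_t]=0$, the agent's expected cumulative utility is
\begin{equation}\label{eq:payoff}
\E\Big[F(\theta,a)-\pi(a)-\sum_tL_t\Big],\qquad F(\theta,a)=\sum_{t=1}^TV(u_t,\theta).
\end{equation}
Derivatives of $F$ are always taken in the type. Let $S_T(\theta)$ be the supremum of \eqref{eq:payoff} over strategies, and let $S_T^0(\theta)=\E_\theta[F(\theta,a)-\pi(a)]$ be the utility of truthful play. The function $S_T$ is convex, because the utility of a fixed strategy is affine in $\theta$.

\begin{defn}
The \emph{manipulation gain} and the \emph{regret} of a contract are
\[
G_T(\theta)=S_T(\theta)-S^0_T(\theta),\qquad
\Reg_T=\sup_{\theta\in\Theta}\E_\theta\sum_{t=1}^T|u_t-u^*(\theta)|^2.
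\]
A sequence of contracts, one for each $T$, is \emph{no-regret} if $\Reg_T=o(T)$.\hfill$\diamond$
\end{defn}

A contract induces truthful play exactly when $G_T\equiv0$. The gain is a total and is not divided by $T$. If $u^*(\theta)$ maximizes a smooth stage utility of the principal, then $\Reg_T$ bounds her loss of stage utility up to a constant. The regret does not count the adjustment, and Lemma~\ref{lem:rent} shows that she must concede the rent in any case.

We fix a continuous, positive prior density $p$ on $\Theta$. In all proofs we take $\sigma=1$. This amounts to dividing actions and multiplying incentives by $\sigma$, which leaves $\cI,M,R$ and $G_T$ unchanged. We write $W_t=\sum_{s\le t}\xi_s$.

\section{Limits of Adjustment under Private Shocks}

We first show that shocks remove both remedies available in the two-stage contract. We then bound the gain of every no-regret contract from below.

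\subsection{Inducing Exactly Truthful Play}

An agent who sees the shock can produce any law of the history, at a cost controlled by relative entropy.

\begin{lem}\label{lem:steer}
Let $Q$ be a law of $a$ with $\KL(Q\|P_\theta)<\infty$ and $\E_Q|\pi|<\infty$. Then type $\theta$ has a strategy with $a\sim Q$ and $\E\|\delta\|^2\le2\KL(Q\|P_\theta)$.\hfill$\diamond$
\end{lem}
\begin{proof}
At stage $t$, couple $\mathcal N(e_\theta(u_t),I)$ optimally with the law of $a_t$ given $a_1,\dots,a_{t-1}$ under $Q$. The agent draws $a_t$ from this coupling, conditionally on its first component being $e_\theta(u_t)+\xi_t$. Then $\delta_t$ is the difference of the two components. Apply Talagrand's inequality at each stage and sum by the chain rule for relative entropy.
\end{proof}

\begin{prop}\label{prop:exact}
If $G_T(\theta)=0$, then $F(\theta,\cdot)-\pi$ is almost everywhere constant. In particular, let $T=2$ and $d=k=1$. If truthful play is optimal for two distinct types, then $u_2$ is almost everywhere constant, whatever the adjustment.\hfill$\diamond$
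\end{prop}
\begin{proof}
Let $h$ be bounded with $\E_\theta h=0$. Lemma~\ref{lem:steer} with $Q=(1+\epsilon h)P_\theta$ gives $G_T(\theta)\ge\epsilon\,\E_\theta[h(F-\pi)]-O(\epsilon^2)$ for small $\epsilon$ of either sign. Hence $F-\pi$ is orthogonal to every such $h$, and is constant. For two types, it follows that $V(u_2,\theta)-V(u_2,\theta')$ is almost everywhere constant. This expression is strictly monotone in $u_2$, since its derivative $e_\theta(u_2)-e_{\theta'}(u_2)$ never vanishes.
\end{proof}

\subsection{The Unavoidable Manipulation Gain}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{as:main}, consider any no-regret sequence of contracts.
\begin{enumerate}
\item[(a)] If the target is not implementable, then $\liminf_T\frac1T\int G_T\,p>0$.
\item[(b)] If it is implementable, then $\liminf_T\int G_T\,p\ge\int\Psi\,p$.\hfill$\diamond$
\end{enumerate}
\end{thm}

The idea behind (b) is that, after $T$ stages, the type is still uncertain at scale $T^{-1/2}$. Types that close together can exchange histories without changing the overall law of the history, and hence without changing the expected adjustment. The matrix $C$ in \eqref{eq:Psi} is the covariance of the principal's normalized estimation error after the exchange.

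We begin with plain imitation. If type $\theta'$ uses the truthful strategy of type $\theta$, then \eqref{eq:env} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:imit}
\begin{gathered}
S_T(\theta')\ge S^0_T(\theta)+(\theta'-\theta)^\top\E_\theta\nabla F(\theta,a),\\
\E_\theta|\nabla F(\theta,a)-Tq(\theta)|\le K\sqrt{T\,\Reg_T}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:rent}
Suppose that $\Reg_T=o(T)$ and $\int G_T\,p=o(T)$ along a sequence of horizons. Then the target is implementable. Along a subsequence, $S_T/T$ converges to the rent, up to additive constants, locally uniformly in the interior of $\Theta$.\hfill$\diamond$
\end{lem}
\begin{proof}
The convex function $S_T$ is finite almost everywhere, hence throughout the interior. Along a subsequence, $G_T/T\to0$ on a set of full measure. Fix an interior point $\theta_1$ of this set. By \eqref{eq:imit}, used in both directions, $(S_T-S_T(\theta_1))/T$ is bounded at each point of the set. Finite convex functions that are bounded pointwise on a dense subset of an open convex set have a locally uniformly convergent subsequence \citep[Theorem~10.9]{rockafellar}. By \eqref{eq:imit}, the limit $r$ has subgradient $q(\theta)$ at almost every $\theta$. Since $q$ is continuous, $\nabla r=q$ everywhere.
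\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) follows from Lemma~\ref{lem:rent}. For (b), assume that the lower limit is finite. Pass to a subsequence that attains it and on which the convergence in Lemma~\ref{lem:rent} holds.

\medskip\noindent\emph{Step 1: localization.}
Fix an interior point $\theta_0$ and a matrix $C\succ0$. After a linear change of type coordinates, $\cI(\theta_0)=I$ and $C=\mathrm{diag}(\gamma_1,\dots,\gamma_k)$. Let $A_0,H_0,M_0,R_0$ be the matrices at $\theta_0$. The columns of $A_0$ are orthonormal. Let $w$ be a smooth probability density with compact support in the open ball $\cB$ of small radius $\eta$ around $\theta_0$. Constants may now depend on $\theta_0$ and $C$.

Write $x\approx y$ if $\limsup_T|x-y|$ is bounded by a quantity that does not depend on $w$ and tends to $0$ with $\eta$. Write $x\lesssim y$ if $(x-y)_+\approx0$. We shall prove
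\begin{equation}\label{eq:local}
\int G_T\,w\gtrsim\frac12\Big[\tr(M_0\log C)+\tr\big(R_0(I-C)\big)\Big].
\end{equation}
This suffices. Let $\Psi_0<\Psi$ be continuous, and let $0\le p_0\le p$ be smooth with compact support in the interior of $\Theta$. By \eqref{eq:local}, each interior point has a ball in which every $w$ satisfies $\liminf\int G_Tw\ge\int\Psi_0w$. A finite partition of unity gives $\liminf\int G_Tp\ge\int\Psi_0p_0$. Now let $p_0\uparrow p$ and then $\Psi_0\uparrow\Psi$, which is possible because $\Psi$ is nonnegative and lower semicontinuous.

\medskip\noindent\emph{Step 2: reassigning histories to types.}
Draw $\theta\sim w$ and $a\sim P_\theta$. The shocks $\xi_t=a_t-e_\theta(u_t)$ are independent of $\theta$. Up to a constant, the log-likelihood is $\ell(\vartheta,a)=-\frac12\sum_t|a_t-e_\vartheta(u_t)|^2$. Let $\chi(a)$ be the indicator of the event
\[
|\nabla\ell(\vartheta,a)|+|\nabla^2\ell(\vartheta,a)+TI|\le K_1\eta T\quad\text{for all }\vartheta\in\cB.
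\]
For $\theta,\vartheta\in\cB$ we have $a_t-e_\vartheta(u_t)=\xi_t+O(\eta)$ and $A(u_t,\vartheta)=A_0+O(\eta+|u_t-u^*(\theta)|)$. By \eqref{eq:chain} and the no-regret property, a large enough constant $K_1$ therefore ensures
\begin{equation}\label{eq:chi}
\sup_{\theta\in\cB}P_\theta(\chi=0)\to0.
\end{equation}
Put $B=I-C^{1/2}$, and assign the history $a$ to the type
\[
\theta'=\theta+\Delta,\qquad\Delta=\tfrac1T\,\chi(a)\,B\,\nabla\ell(\theta,a).
\]
Note that $|\Delta|=O(\eta)$. The vector $Z=A_0^\top W_T/\sqrt T$ is standard Gaussian and independent of $\theta$. Since $\nabla\ell(\theta,a)=\sum_tA(u_t,\theta)^\top\xi_t$, Burkholder's inequality gives
\[
\E_\theta\big|\nabla\ell/\sqrt T-Z\big|^4\le K(\eta^4+\Reg_T/T).
\]
Together with \eqref{eq:chi}, this yields a positive $\beta=O(\eta)$ such that, for large $T$,
\begin{equation}\label{eq:Delta}
\sqrt T\Delta=BZ+\varepsilon,\qquad\sup_{\theta\in\cB}\E_\theta|\varepsilon|^4\le\beta^4.
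\end{equation}
In particular $T|\Delta|^2$ is bounded in $L^2$. For any Lipschitz function $h$ on $U\times\Theta$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:freeze}
\E\Big[|\Delta|^2\sum_t\sup_{\vartheta\in[\theta,\theta']}\big|h(u_t,\vartheta)-h(u^*(\theta_0),\theta_0)\big|\Big]\approx0.
\end{equation}
Taking $h=A$, the vectors $y_t=e_{\theta'}(u_t)-e_\theta(u_t)$ satisfy
\begin{equation}\label{eq:y}
\E\sum_t|y_t-A_0\Delta|^2\approx0.
\end{equation}

Let $Q_{\theta'}$ be the law of $a$ given $\theta'$. Step 3 shows that $\E\KL(Q_{\theta'}\|P_{\theta'})$ is finite, so almost every type $\theta'$ can produce $Q_{\theta'}$ by the strategy of Lemma~\ref{lem:steer}. Let $\delta_t$ and $L_t$ refer to that strategy. The marginal law of $a$ has not changed, so the adjustment cancels in \eqref{eq:payoff}:
\begin{equation}\label{eq:three}
\int G_Tw\ge\E[F(\theta',a)-F(\theta,a)]-\E[S_T(\theta')-S_T(\theta)]-\E\sum_tL_t.
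\end{equation}
We evaluate these three terms, starting with the last.

\medskip\noindent\emph{Step 3: relative entropy.}
Fix $a$. If $\chi(a)=1$, the map $\theta\mapsto\theta'$ has Jacobian $C^{1/2}+O(\eta)$ on the convex set $\cB$, so it is injective for small $\eta$. If $\chi(a)=0$, it is the identity. Let $\tilde w=(1-\eta)w+\eta/\mathrm{vol}(\Theta)$. Compare the law of $(\theta',a)$ with the law $\tilde w(\theta')\,d\theta'\,P_{\theta'}(da)$. The chain rule and a change of variables give
\[
\E\KL(Q_{\theta'}\|P_{\theta'})\le\E\Big[\log\frac{w(\theta)}{\tilde w(\theta')}-\log\det\D_\theta\theta'+\ell(\theta,a)-\ell(\theta',a)\Big].
\]
The first term has expectation at most $-\log(1-\eta)+o(1)$, because $\log\tilde w$ is Lipschitz and $\E|\Delta|\to0$. The second has expectation $\approx-\frac12\log\det C$. For the rest,
\[
\ell(\theta,a)-\ell(\theta',a)=-\sum_t\xi_t^\top y_t+\frac12\sum_t|y_t|^2.
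\]
By \eqref{eq:chain}, the supremum of the Hessian of $\vartheta\mapsto\sum_t\xi_t^\top e_\vartheta(u_t)$ is $O(\sqrt T)$ in $L^2$. Hence $\E\sum_t\xi_t^\top y_t=\E[\Delta^\top\nabla\ell]+o(1)\approx\tr B$. By \eqref{eq:Delta} and \eqref{eq:y}, $\E\sum_t|y_t|^2\approx\tr B^2$. Since $B^2-2B=C-I$, Lemma~\ref{lem:steer} gives
\begin{equation}\label{eq:energy}
\E\|\delta\|^2\lesssim\sum_{i=1}^k\psi(\gamma_i).
\end{equation}

\medskip\noindent\emph{Step 4: the cost of the deviation.}
We show that \eqref{eq:energy} forces $\delta$ to be close to a linear feedback. Complete the columns of $A_0$ to an orthonormal basis of $\R^d$, use these coordinates, and set $\gamma_i=1$ for $i>k$. Let $\xi'_t$ be the shocks faced by the deviating agent, and let
\[
X_t=\sum_{s\le t}(\delta_s+\xi'_s)=\sum_{s\le t}\big(a_s-e_{\theta'}(u_s)\big).
\]
This is a function of $(\theta',a)$, so $X_T$ has the law of $W_T-\sum_ty_t$. By \eqref{eq:Delta} and \eqref{eq:y}, $\E X_{T,i}^2/T\approx\gamma_i$ for $i\le k$.

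Fix a coordinate and drop its index. Put
\[
b_t=\frac{1-\gamma}{T-(1-\gamma)t},\qquad z_t=\delta_t+b_{t-1}(X_{t-1}+\xi'_t).
\]
Since $b_{t-1}=b_t/(1+b_t)$, completing the square gives
\[
\delta_t^2+b_tX_t^2=(1+b_t)z_t^2+b_{t-1}(X_{t-1}+\xi'_t)^2.
\]
Take expectations and sum over $t$. As $\sum_{t<T}b_t\to-\log\gamma$ and $b_T\E X_T^2\approx1-\gamma$, we obtain
\[
\E\sum_t\delta_t^2\approx\psi(\gamma)+\E\sum_t(1+b_t)z_t^2.
\]
Now sum over coordinates and compare with \eqref{eq:energy}. Since $b_t=O(1/T)$, we find that $\E\|z\|^2\approx0$, and that $\E\sum_t\delta_{t,i}^2\approx\psi(\gamma_i)$ for every $i$.

Let $\delta^\circ$ solve the same recursions with $z=0$ and the same shocks. Gr\"onwall's inequality gives $\E\|\delta-\delta^\circ\|^2\approx0$ and $\E|\delta^\circ_t|^4=O(T^{-2})$. The coordinates of $\delta^\circ_t$ are independent and centered. By Taylor's formula, $L_t=\frac12\delta_t^\top H_t\delta_t$, where $|H_t|\le1/m$ and
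\[
|H_t-H_0|\le K\big(|\delta_t|+|u_t-u^*(\theta_0)|+\eta\big).
\]
Thus $\frac1T\sum_t\E|H_t-H_0|^2\approx0$. By the Cauchy--Schwarz inequality we may replace first $\delta$ by $\delta^\circ$ and then $H_t$ by $H_0$. This gives
\begin{equation}\label{eq:cost}
\E\sum_tL_t\approx\frac12\sum_{i\le k}(M_0)_{ii}\,\psi(\gamma_i)=\frac12\tr\big(M_0(C-I-\log C)\big).
\end{equation}

\medskip\noindent\emph{Step 5: the term in $F$.}
By \eqref{eq:Delta} and \eqref{eq:freeze}, $\E D_{F(\cdot,a)}(\theta',\theta)\approx\frac12\tr(M_0B^2)$. In the first-order term we integrate by parts in $\theta$, using that $\chi$ depends only on $a$:
\[
\E[\Delta^\top\nabla F]=-\frac1T\E\big[\chi\tr(B\nabla^2F)\big]-\frac1T\int\nabla w^\top B\,\E_\theta[\chi\nabla F]\,d\theta.
\]
The first term on the right is $\approx-\tr(BM_0)$. By \eqref{eq:imit} and \eqref{eq:chi}, the second converges to $-\int\nabla w^\top Bq=\int w\tr(BR)\approx\tr(BR_0)$. Therefore
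\begin{equation}\label{eq:Fterm}
\E[F(\theta',a)-F(\theta,a)]\approx\tr\big((R_0-M_0)B\big)+\tfrac12\tr(M_0B^2).
\end{equation}

\medskip\noindent\emph{Step 6: the term in $S_T$.}
By Lemma~\ref{lem:rent}, $S_T$ is $KT$-Lipschitz on a fixed ball around $\theta_0$, which contains $\theta$ and $\theta'$ for small $\eta$. Replace $S_T$ outside that ball by a convex $KT$-Lipschitz extension to $\R^k$. Since $\E_\theta[\chi\nabla\ell]=-\nabla_\theta P_\theta(\chi=0)$,
\[
\E[\Delta^\top\nabla S_T(\theta)]=\frac1T\int P_\theta(\chi=0)\,\dv(wB\nabla S_T).
\]
By convexity, the divergence is a measure whose total variation is $O(T)$ for fixed $w$. The expression therefore tends to $0$ by \eqref{eq:chi}.

For the remainder put $\varphi_\theta(y)=D_{S_T}(\theta+y/\sqrt T,\theta)$, which is defined for almost every $\theta$, and $h_T(y)=\int\varphi_\theta(y)w(\theta)\,d\theta$. Then
\begin{align*}
h_T(y)&=\int S_T(\theta)\Big[w\big(\theta-\tfrac y{\sqrt T}\big)-w(\theta)+\tfrac{y^\top\nabla w(\theta)}{\sqrt T}\Big]d\theta\\
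&=\int_0^1\!\!\int\Big[w\big(\theta-\tfrac{sy}{\sqrt T}\big)-w(\theta)\Big]\tfrac{y^\top\nabla S_T(\theta)}{\sqrt T}\,d\theta\,ds.
\end{align*}
The first line and Lemma~\ref{lem:rent} give $h_T(y)\to\frac12y^\top(\int wR)y$. The second gives $h_T(y)\le K|y|^2\int|\nabla w|$, which justifies dominated convergence below. By convexity and \eqref{eq:Delta},
\[
\varphi_\theta(\sqrt T\Delta)\le(1-\beta)\,\varphi_\theta\Big(\frac{BZ}{1-\beta}\Big)+\beta\,\varphi_\theta(\varepsilon/\beta).
\]
As $Z$ is independent of $\theta$, the first term has expectation $\approx\frac12\tr(R_0B^2)$.

The function $\varphi_\theta$ is convex, nonnegative and zero at the origin. Hence it is nondecreasing along rays, and $\varphi_\theta(y)\le\sum_v\varphi_\theta(\sqrt k|y|v)$, where $v$ ranges over the $2k$ signed coordinate vectors. By \eqref{eq:Delta}, for every $\theta$ the variable $|\varepsilon|/\beta$ is stochastically dominated by a variable $Y$ with $\Pr(Y>x)=\min(1,x^{-4})$. The second term thus has expectation at most $\beta\sum_v\E h_T(\sqrt kYv)$, whose limit is $O(\beta)$ uniformly in $w$. We conclude that
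\begin{equation}\label{eq:Sterm}
\E[S_T(\theta')-S_T(\theta)]\lesssim\tfrac12\tr(R_0B^2).
\end{equation}

Substitute \eqref{eq:cost}, \eqref{eq:Fterm} and \eqref{eq:Sterm} in \eqref{eq:three}. Since $B-\frac12B^2=\frac12(I-C)$, the result is \eqref{eq:local}.
\end{proof}

\section{Multi-stage Contract with Optimal Adjustment}

The bound of Theorem~\ref{thm:lower}(b) is attained, by contracts that do not depend on the prior.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:main}, let the target be strictly implementable. There are contracts with $\sup|\pi|=O(T)$ and $\Reg_T=O(\log T)$ such that
\[
G_T(\theta)\le\Psi(\theta)+o(1)\quad\text{uniformly on }\Theta.
\]
Moreover, every strategy that the agent weakly prefers to truthful play satisfies $\E\|\delta\|^2=O(1)$ and $\E\sum_t|u_t-u^*(\theta)|^2=O(\log T)$.\hfill$\diamond$
\end{thm}

For a nonconstant target, regret of order $\log T$ is unavoidable even against a myopic agent, by the van Trees inequality \citep{gill}. The least gain thus comes at no loss in the order of the regret.

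\subsection{Learning, Correcting and Adjusting}

The principal needs an estimator, a way to correct past incentives, and a score for the history.

Fix $\hth_0\in\Theta$, and let $\hth_t$ be a Borel minimizer over $\Theta$ of $\vartheta\mapsto\sum_{s\le t}|a_s-e_\vartheta(u_s)|^2$. With $y_s=e_{\hth_t}(u_s)-e_\theta(u_s)$, minimality gives $\sum_{s\le t}|y_s|^2\le2\sum_{s\le t}y_s^\top(\delta_s+\xi_s)$. By Assumption~\ref{as:main}(ii), every strategy therefore satisfies
\begin{equation}\label{eq:ls}
|\hth_t-\theta|\le K\Big(\frac{\zeta_t}t+\frac{\|\delta\|}{\sqrt t}\Big),\qquad
\zeta_t=\sup_{\vartheta\in\Theta}\Big|\sum_{s\le t}A(u_s,\vartheta)^\top\xi_s\Big|,
\end{equation}
and \eqref{eq:chain} applies to $\zeta_t$.

By \eqref{eq:env}, the map $z\mapsto\nabla_\theta V(u^*(\theta)+Az,\theta)$ has derivative $A^\top A$ at $0$. The inverse function theorem and compactness give $\eta_0>0$ and a Borel function $v(\theta,b)\in U$, defined for $|b|\le\eta_0$, with
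\begin{equation}\label{eq:v}
\nabla_\theta V(v(\theta,b),\theta)=q(\theta)+b,\qquad|v(\theta,b)-u^*(\theta)|\le K|b|.
\end{equation}

The score uses the maximizer in \eqref{eq:Psi}.

\begin{lem}\label{lem:matrix}
For $\bar M,\bar R\succ0$, the supremum in \eqref{eq:Psi} is attained at a unique $C$, which is smooth in $(\bar M,\bar R)$. With $C_s=(1-s)I+sC$,
\[
\int_0^1C_s^{-1}\bar MC_s^{-1}ds=\bar R,\qquad
\int_0^1s\tr\big(\bar M(C-I)^2C_s^{-2}\big)ds=2\Psi.\qquad\diamond
\]
\end{lem}
\begin{proof}
The bracket in \eqref{eq:Psi} tends to $-\infty$ when an eigenvalue of $C$ tends to $0$ or $\infty$. We have $\log C=\int_0^1(I-C_s^{-1})\,ds/s$. Hence the bracket has gradient $\int_0^1C_s^{-1}\bar MC_s^{-1}ds-\bar R$, and its second derivative in a symmetric direction $Y\ne0$ is
\[
-2\int_0^1s\tr(\bar MC_s^{-1}YC_s^{-1}YC_s^{-1})\,ds<0.
\]
This gives existence, uniqueness, the first identity and, by the implicit function theorem, smoothness. In an eigenbasis of $C$, with eigenvalues $\gamma_i$, the first identity gives $\bar R_{ii}=\bar M_{ii}/\gamma_i$. Both sides of the second identity then equal $\sum_i\bar M_{ii}(\log\gamma_i+1/\gamma_i-1)$.
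\end{proof}

Let $\lambda=\log T$, $n=\lceil T/\lambda\rceil$ and $N=T-n$, with $T$ large. For each $\theta$, apply Lemma~\ref{lem:matrix} with $R$ replaced by $R_T=M+\frac TN(R-M)$, which converges uniformly to $R$. With the resulting $C$, set
\[
\bar A=A\cI^{-1/2},\qquad\Lambda_s=\bar A(C-I)C_s^{-1}\bar A^\top.
\]
The matrices $\Lambda_s$ and $\partial_s\Lambda_s$ are bounded and Lipschitz in $\theta$, uniformly in $s$ and $T$. For a path $X=(X_0,\dots,X_N)$ in $\R^d$ with $X_0=0$, define the score
\[
\Phi_\theta(X)=\sum_{t\le N}\Big[g_t^\top H(X_t-X_{t-1})-\tfrac12|g_t|_H^2\Big],\qquad g_t=\tfrac1N\Lambda_{t/N}X_{t-1},
\]
where $|x|_H^2=x^\top Hx$. It is a quadratic form in $X$. We also write
\begin{gather*}
\|X\|_{\rm var}=\sum_{t\le N}|X_t-X_{t-1}|,\\
\cA(X)=\frac1T\Big(\|X\|_\infty^2+\max_{t\le N}\Big|\sum_{s\le t}X_{s-1}(X_s-X_{s-1})^\top\Big|\Big).
\end{gather*}

\begin{lem}\label{lem:score}
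The score has the following properties.
\begin{enumerate}
\item[(a)] If $X_t-X_{t-1}=\delta_t+\xi_t$, then
\[
\Phi_\theta(X)-\tfrac12\sum_{t\le N}|\delta_t|_H^2=\sum_{t\le N}g_t^\top H\xi_t-\tfrac12\sum_{t\le N}|\delta_t-g_t|_H^2.
\]
\item[(b)] $\E\Phi_\theta(W)=-\Psi(\theta)+o(1)$, and $\E\Phi_\theta(W)^2=O(1)$.
\item[(c)] If $X_t=tAy$, then $\Phi_\theta(X)=\frac T2y^\top(M-R)y+O(|y|^2)$.
\item[(d)] $|\Phi_\theta(X+Y)-\Phi_\theta(X)|\le\frac KT(\|X\|_\infty+\|Y\|_{\rm var})\|Y\|_{\rm var}$.
\item[(e)] $|\Phi_\theta(X)|\le K\cA(X)$ and $|\Phi_\theta(X)-\Phi_{\theta'}(X)|\le K|\theta-\theta'|\cA(X)$.\hfill$\diamond$
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is completion of the square. For (b), use $\bar A^\top\bar A=I$ and $\bar A^\top H\bar A=\bar M$ to get
\[
\E\Phi_\theta(W)=-\frac12\sum_{t\le N}\frac{t-1}{N^2}\tr\big(\bar M(C-I)^2C_{t/N}^{-2}\big),
\]
and apply Lemma~\ref{lem:matrix}. The second moment is bounded by (a), since $\E|g_t|^4=O(T^{-2})$.

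For (c), the $t$-th summand equals $\frac12|Ay|_H^2-\frac12|Ay-g_t|_H^2$, and $Ay-g_t=\bar AC_{t/N}^{-1}\cI^{1/2}y+O(|y|/N)$. By Lemma~\ref{lem:matrix}, the sum is $\frac N2y^\top(M-R_T)y+O(|y|^2)$. Finally $N(M-R_T)=T(M-R)$.

For (d), expand the quadratic form. All terms are bounded directly except $\sum_tg_t(Y)^\top H(X_t-X_{t-1})$. Sum this one by parts, using that the sequence $g(Y)$ has total variation $O(\|Y\|_{\rm var}/T)$. For (e), sum by parts against the partial sums that appear in $\cA(X)$.
\end{proof}

By (a), an agent with quadratic losses who is paid the score of his residuals cannot earn more than $0$ in expectation. By (b), truthful play earns him about $-\Psi$. The principal cannot pay this score, because the residuals depend on the unknown type. She instead matches its value and its slope in the type at her estimate. By (c), the curvature then matches as well.

\begin{myblock}{Contract with optimal adjustment}
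\begin{enumerate}
\item For $t\le N$, offer $u_t=u^*(\hth_{t-1})$.
\item Set $\hth=\hth_N$, $\hat u=u^*(\hth)$, $\hat A=A(\hat u,\hth)$, and
\[
\hat X_t=\sum_{s\le t}\big(a_s-e_{\hth}(u_s)\big),\qquad f(y)=\Phi_{\hth}\big((\hat X_t+t\hat Ay)_{t\le N}\big).
\]
Call the history \emph{consistent} if
\[
\max_{t\le N}\sqrt t\,|\hth_t-\hth|\le\lambda^2,\quad\|\hat X\|_\infty\le\lambda^2\sqrt T,\quad|f(0)|\le\lambda^3.
\]
\item If it is consistent, offer $v(\hth,b)$ in the last $n$ stages, where
\[
b=-\frac1n\Big[\nabla f(0)+\sum_{t\le N}\big(\nabla_\theta V(u_t,\hth)-q(\hth)\big)\Big],
\]
and charge $\pi=F(\hth,a)-Tr(\hth)-f(0)$.
\item Otherwise, offer $\hat u$ in the last $n$ stages and charge $\pi=(1+\max|V|+\max|r|)\,T$.
\end{enumerate}
\end{myblock}

Lemma~\ref{lem:score}(d) gives $|\nabla f(0)|\le K\|\hat X\|_\infty$, so
\begin{equation}\label{eq:b}
|b|\le\frac Kn\Big(\|\hat X\|_\infty+\sum_{t\le N}|u_t-\hat u|\Big).
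\end{equation}
On consistent histories this is $O(\lambda^3/\sqrt T)$, so the contract is well defined for large $T$. On those histories we also have
\begin{equation}\label{eq:tube}
\sum_{t\le T}|u_t-\hat u|=O(\lambda^2\sqrt T),\qquad\sum_{t\le N}|u_t-\hat u|^2=O(\lambda^5).
\end{equation}

\subsection{Bounding the Manipulation Gain}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Clearly $\sup|\pi|=O(T)$. Fix a type $\theta$ and a strategy, and put
\[
\Gamma=F(\theta,a)-\pi-\sum_tL_t-Tr(\theta),\qquad\Delta=\hth-\theta.
\]
The agent's utility is $Tr(\theta)+\E\Gamma$. On consistent histories, the choice of $b$ gives $\nabla F(\hth,a)=Tq(\hth)-\nabla f(0)$, and hence
\begin{equation}\label{eq:Gamma}
\Gamma=f(0)+\Delta^\top\nabla f(0)+D_{F(\cdot,a)}(\theta,\hth)-TD_r(\theta,\hth)-\sum_tL_t.
\end{equation}

\medskip\noindent\emph{Step 1: a likely event.}
Call a stage $t\le N$ \emph{regular} if $|\delta_t|+|u_t-u^*(\theta)|\le T^{-1/4}$ and $\sum_{s\le t}|\delta_s|^2\le\lambda^6$. Let $\tilde\delta_t=\delta_t$ at regular stages and $\tilde\delta_t=0$ at all others. Then $\|\tilde\delta\|\le\lambda^3$. Put $\tilde X_t=\sum_{s\le t}(\tilde\delta_s+\xi_s)$. Let $g_t$ be the sequence in the definition of $\Phi_\theta(\tilde X)$, extended by $0$ for $t>N$, and let $\cM=\sum_tg_t^\top H\xi_t$. Since $g_t$ is determined by the past, $\E\cM=0$. Both $\cM$ and $\|g\|^2$ are $\tilde O(1)$ in $L^2$.

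If $\|W\|_\infty\le\lambda\sqrt T$, then $\|\tilde X\|_\infty\le2\lambda^3\sqrt T$ and $\|g\|\le K\lambda^3$. By \eqref{eq:mart} and \eqref{eq:chain}, there is thus an event $\cE$ of probability $1-O(T^{-3})$ on which
\begin{gather*}
\max_t\zeta_t/\sqrt t\le\lambda,\qquad\|W\|_\infty\le\lambda\sqrt T,\\
\cA(W)\le K\lambda^2,\qquad\cA(\tilde X)\le K\lambda^6,\qquad|\cM|\le K\lambda^4.
\end{gather*}

\medskip\noindent\emph{Step 2: large deviations do not pay.}
Suppose that $\cE$ holds and the history is consistent. Write $\hat e_t=e_{\hth}(u_t)$, $e^0_t=e_\theta(u_t)$ and $D=D_{c(\cdot,\theta)}$. By \eqref{eq:env}, $D_{F(\cdot,a)}(\theta,\hth)=\sum_tD(\hat e_t,e_t^0)$. The terms with $t>N$ add up to $O(n|\Delta|^2)$.

For $t\le N$, note that $\nabla_ec(\hat e_t,\theta)=u_t-\D\phi(\hat e_t)^\top\Delta$. Expanding the divergences gives
\[
D(\hat e_t,e_t^0)-L_t=-D(e_t,\hat e_t)+\Delta^\top\D\phi(\hat e_t)(e_t-\hat e_t).
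\]
Let $x^2=\sum_{t\le N}|e_t-\hat e_t|^2$. We have $\sum_{t\le N}(e_t-\hat e_t)=\hat X_N-W_N=O(\lambda^2\sqrt T)$ and $\D\phi(\hat e_t)=\D\phi(e^*(\hth))+O(|u_t-\hat u|)$. By \eqref{eq:tube}, \eqref{eq:Gamma} and the strong convexity of $r$,
\[
\Gamma\le\lambda^3+K|\Delta|\big(\lambda^2\sqrt T+\lambda^{5/2}x+n|\Delta|\big)-\kappa T|\Delta|^2-\frac m2x^2-\frac m2\sum_{t>N}|\delta_t|^2.
\]
Now $n+\lambda^5=o(T)$ and $\sum_{t\le N}|\delta_t|^2\le2x^2+KT|\Delta|^2$. Young's inequality therefore gives
\begin{equation}\label{eq:coarse}
\Gamma\le K\lambda^4-\kappa\big(T|\Delta|^2+\|\delta\|^2\big).
\end{equation}

\medskip\noindent\emph{Step 3: small deviations earn the score.}
Suppose in addition that $T|\Delta|^2+\|\delta\|^2\le\lambda^6$. By Taylor's formula and \eqref{eq:tube},
\[
D_{F(\cdot,a)}(\theta,\hth)-TD_r(\theta,\hth)=\tfrac T2\Delta^\top\big(M(\hth)-R(\hth)\big)\Delta+\tilde O(T^{-1/2}).
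\]
As $f$ is a quadratic polynomial, Lemma~\ref{lem:score}(c) turns \eqref{eq:Gamma} into $\Gamma=f(\Delta)-\sum_tL_t+o(1)$.

The path $\hat X_t+t\hat A\Delta-\tilde X_t$ has increments $(\delta_t-\tilde\delta_t)+(e^0_t-\hat e_t+\hat A\Delta)$. The second part is $O(|\Delta|\,|u_t-\hat u|+|\Delta|^2)$, and these bounds sum to $\tilde O(1)$. For the first part,
\[
\sum_{t\le N}|\delta_t-\tilde\delta_t|\le T^{1/4}\sum_{t\le N}|\delta_t|\big(|\delta_t|+|u_t-u^*(\theta)|\big)=\tilde O(T^{1/4}).
\]
Parts (d) and (e) of Lemma~\ref{lem:score} now give
\begin{equation}\label{eq:fine}
\Gamma=\Phi_\theta(\tilde X)-\sum_tL_t+o(1).
\end{equation}
At regular stages $L_t=\frac12|\delta_t|_H^2+O(T^{-1/4}|\delta_t|^2)$. At the others $L_t\ge\frac m2|\delta_t-\tilde\delta_t|^2$. By Lemma~\ref{lem:score}(a),
\begin{equation}\label{eq:final}
\Gamma\le\cM-\kappa\|\delta-g\|^2+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: the gain.}
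On the rest of $\cE$ we have $\Gamma\le-\kappa(\lambda^6+\|\delta\|^2)$. This follows from \eqref{eq:coarse} if the history is consistent, and from the penalty if it is not. Since $|\cM|\le K\lambda^4$ and $\|g\|^2\le K\lambda^6$, inequality \eqref{eq:final} holds on all of $\cE$ once $\kappa$ is decreased. Outside $\cE$ we have $\Gamma\le KT-\frac m2\|\delta\|^2$. Taking expectations and using the $L^2$ bounds of Step 1, every strategy satisfies
\begin{equation}\label{eq:value}
\E\Gamma\le o(1)-\kappa\,\E\|\delta-g\|^2.
\end{equation}

Under truthful play $\tilde X=W$. On $\cE$, \eqref{eq:ls} gives $|\hth_t-\theta|\le K\lambda/\sqrt t$, so $\|\hat X-W\|_{\rm var}\le K\lambda\sqrt T$. Parts (d) and (e) of Lemma~\ref{lem:score} give $|f(0)|\le K\lambda^2$. The history is thus consistent for large $T$, and \eqref{eq:fine} reads $\Gamma=\Phi_\theta(W)+o(1)$. Outside $\cE$ we have $|\Gamma|\le KT$. By Lemma~\ref{lem:score}(b), truthful play earns $\E\Gamma=-\Psi(\theta)+o(1)$. With \eqref{eq:value}, this proves $G_T(\theta)\le\Psi(\theta)+o(1)$.

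\medskip\noindent\emph{Step 5: the regret.}
Consider a strategy at least as good as truthful play. By \eqref{eq:value}, $\E\|\delta-g\|^2=O(1)$. Since $|g_t|\le\frac KT(\|W\|_\infty+\sum_{s<t}|\delta_s|)$, Gr\"onwall's inequality gives $\E\|\delta\|^2=O(1)$. Then \eqref{eq:ls} gives $\E|\hth_t-\theta|^2=O(1/t)$, so the first $N$ stages contribute $O(\log T)$ to the regret. By Minkowski's inequality, the parenthesis in \eqref{eq:b} is $O(\sqrt T)$ in $L^2$. By \eqref{eq:v}, the last $n$ stages contribute $O(n/T+T/n)=O(\log T)$.
\end{proof}

\begin{rem}
The consistency test takes the place of the consistency curve of \citet{dahleh}. Its penalty is bounded per stage, and a truthful agent fails it with probability $O(T^{-3})$. The last $n$ actions need not be observed. The guarantees remain valid if the agent does not see the shock before acting, since he then has fewer strategies.\hfill$\diamond$
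\end{rem}

\section{Regulating the Agent to a Set Point}

A common goal in adaptive incentive design is to induce one prescribed effort from every type \citep{ratliff,vasileiou}. Then $q$ is constant and $\Psi=+\infty$, so the gain cannot stay bounded. The next result gives its order.

\begin{thm}\label{thm:log}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item[(a)] For every implementable target, there are contracts with $\Reg_T=O(\log T)$ and $\sup_\theta G_T(\theta)=O(\log T)$.
\item[(b)] Suppose that $q$ is constant on an open ball $\cB\subset\Theta$. If $\Reg_T=O(T^{1-\alpha})$ for some $\alpha\in(0,1)$, then $\liminf_T\int G_T\,p\,/\log T>0$.\hfill$\diamond$
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Upper bound.}
Now let $N=\lfloor T/2\rfloor$. For $t\le N$, offer $u_t=u^*(\hth_{t-1})$ and predict the effort $\hat e_t=e^*(\hth_{t-1})$. For $t>N$, set $\hth=\hth_N$ and predict $\hat e_t=e_{\hth}(u_t)$. Define
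\[
\nu_t=\D\phi(\hat e_t)(a_t-\hat e_t),\qquad Z_t=tq(\hth)+\sum_{s\le t}\big(\phi(\hat e_s)+\nu_s\big)\quad(t\ge N).
\]
For $t>N$, offer $u_t=v(\hth,b_t)$, where $b_t$ is the projection of $Z_{t-1}/(T-t+1)$ on the ball of radius $\eta_0$. By \eqref{eq:env} and \eqref{eq:v}, $Z_t=Z_{t-1}-b_t+\nu_t$. Choose $\pi$ so that the total payment is
\begin{gather*}
\sum_tu_t^\top a_t-\pi=\min_{\vartheta\in\Theta}\big[Tr(\vartheta)+\hat c(\vartheta)\big],\\
\hat c(\vartheta)=\sum_t\big[c(\hat e_t,\vartheta)+\nabla_ec(\hat e_t,\vartheta)^\top(a_t-\hat e_t)\big].
\end{gather*}
Since $\hat e_t$ is determined by the past, every strategy satisfies
\[
\E\sum_tc(e_t,\theta)-\E\hat c(\theta)=\E\sum_tD_{c(\cdot,\theta)}(e_t,\hat e_t)\ge0.
\]
Hence $S_T(\theta)\le Tr(\theta)$. Under truthful play the displayed difference is $O(\log T)$, by \eqref{eq:ls}. The function $\hat c$ is affine with gradient $Z_T-Tq(\hth)$, and $r$ is convex. So the payment falls short of $Tr(\theta)+\hat c(\theta)$ by at most $TD_r(\theta,\hth)+K|Z_T|$. The first of these terms has expectation $O(1)$. It remains to show that $\E_\theta|Z_T|$ and $\E_\theta\sum_{t>N}|b_t|^2$ are $O(\log T)$. The latter bounds the regret, by \eqref{eq:ls} and \eqref{eq:v}.

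Until the projection first acts, $Z_t/(T-t)$ equals
\[
z_t=\frac{Z_N}{T-N}+\sum_{s=N+1}^t\frac{\nu_s}{T-s},\qquad\nu_s=\D\phi(\hat e_s)\xi_s+O(|\hth-\theta|).
\]
By \eqref{eq:mart}, \eqref{eq:chain} and \eqref{eq:ls}, the quantity $|Z_N|+T|\hth-\theta|$ is $O(\sqrt T)$ in $L^2$, and is $O(\sqrt T\log T)$ with probability $1-O(T^{-2})$. For $N\le t<T$ this gives
\[
\E_\theta|z_t|^2\le\frac KT\Big(1+\log\frac T{T-t}\Big)^2+\frac K{T-t}=O\Big(\frac1{T-t}\Big).
\]
Let $n=\lceil K_2\log T\rceil$. Up to time $T-n$, the martingale part of $z_t$ has quadratic variation $O(1/n)$. For $K_2$ large, \eqref{eq:mart} shows that $\max_{N\le t\le T-n}|z_t|\le\eta_0$ with probability $1-O(T^{-2})$. On that event, $b_t=z_{t-1}$ for $N<t\le T-n$, and $|Z_{T-n}|\le\eta_0n$. Each stage after $N$ changes $Z_t$ by $O(1+|\xi_t|)$. The last $n$ stages therefore contribute $O(n)$ to both expectations, and the exceptional event contributes $O(1)$. This proves (a).

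\medskip\noindent\emph{Lower bound.}
We may assume that $\int_\Theta G_T\le\log T$. Let $q_0$ be the value of $q$ on $\cB$. Let $\tilde S(\theta)$ equal $S_T(\theta)-Tq_0^\top\theta$ minus its infimum over $\cB$. By \eqref{eq:imit}, $0\le\tilde S\le G_T+KT^{1-\alpha/2}$ on $\cB$, so $\int_\cB\tilde S=O(T^{1-\alpha/2})$.

Draw $\vartheta\sim w$ and, independently, a centered vector $Y$. We take both densities smooth and compactly supported, with finite Fisher information, and $w$ supported in $\cB$. Let the true type be $\theta=\vartheta+hY$, where $h^2=T^{-1+\alpha/2}$. For large $T$, its density is supported in $\cB$ and differs from $w$ by $O(h^2)$. Therefore
\begin{equation}\label{eq:smooth}
\E S_T(\theta)-\E S_T(\vartheta)=\E\tilde S(\theta)-\E\tilde S(\vartheta)=O(1).
\end{equation}
If type $\theta$ draws $\vartheta$ from its conditional law and imitates it, his average utility is exactly $\E S^0_T(\vartheta)$. Indeed, utility is affine in the type and $\E[\theta\mid\vartheta]=\vartheta$.

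He can produce the same law of the history more cheaply. Condition on $(\theta,a_1,\dots,a_{t-1})$, and let $\bar e_t$ be the conditional mean of $e_\vartheta(u_t)$. Under imitation $a_t=\bar e_t+x_t+\xi_t$, where $x_t$ is centered and $|x_t|\le Kh$. With $x_t'$ a conditionally independent copy, the $\chi^2$-divergence of this law from $\mathcal N(\bar e_t,I)$ is $\E\exp(x_t^\top x_t')-1=O(h^4)$. This also bounds the relative entropy. By the coupling in Lemma~\ref{lem:steer}, the agent can produce this conditional law with an effort of mean $\bar e_t$ and variance $O(h^4)$. Compared with imitation, his expected payments are unchanged. By Assumption~\ref{as:main}(i), his expected cost at stage $t$ falls by at least $\frac m2\E|x_t|^2-Kh^4$.

Write each variance as half the mean squared distance between two copies. Assumption~\ref{as:main}(ii) then gives $\E|x_t|^2\ge m^2\E(\vartheta_1-\bar\vartheta_1)^2$, where $\bar\vartheta_1$ is the conditional mean of the first coordinate of $\vartheta$. Let $s$ be the derivative in $\vartheta_1$ of the log-density of $(\vartheta,\theta,a_1,\dots,a_{t-1})$. Then $\E s^2\le K(h^{-2}+t)$, and integration by parts gives $\E[(\vartheta_1-\bar\vartheta_1)s]=-1$. As in the van Trees inequality, it follows that $\E|x_t|^2\ge\kappa/(h^{-2}+t)$. Summing over $t$,
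\[
\E S_T(\theta)\ge\E S^0_T(\vartheta)+\kappa\log(Th^2)-K-KTh^4.
\]
Since $Th^2=T^{\alpha/2}$ and $Th^4\le1$, equation \eqref{eq:smooth} gives $\int G_Tw\ge\kappa\alpha\log T-K$. Finally $w\le Kp$, which proves (b).
\end{proof}

\section{Concluding Remarks}

With private Gaussian shocks, a no-regret contract for a reactive scalar target cannot induce exactly truthful play over long horizons, whatever its adjustment. For strictly implementable targets, finite adjustments nevertheless keep the total gain from manipulation bounded, and the best limit is $\int\Psi\,p$. Steering every type to the same effort, with regret $O(T^{1-\alpha})$, raises the least gain to order $\log T$.

The lower bounds concern deterministic contracts without messages, and they use the fact that the agent sees each shock before acting. We do not claim them for randomized contracts or for pure measurement noise. For implementable targets that are neither strict nor constant in $q$ on any ball, the results place the least gain only between $\int\Psi\,p$ and $O(\log T)$. The leading constant in the logarithmic case, non-Gaussian shocks, and types that several incentives are needed to identify remain open.

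\begin{thebibliography}{99}\small

\bibitem[Amin et~al.(2013)]{amin}
K.~Amin, A.~Rostamizadeh, and U.~Syed. Learning prices for repeated auctions with strategic buyers. In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem[Back(1992)]{back}
K.~Back. Insider trading in continuous time. \emph{Review of Financial Studies}, 5(3), 1992.

\bibitem[Berta et~al.(2017)]{berta}
M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Letters in Mathematical Physics}, 107, 2017.

\bibitem[Dahleh et~al.(2024)]{dahleh}
M.~A. Dahleh, T.~Horel, and M.~U.~B. Niazi. Mitigating information asymmetry in two-stage contracts with non-myopic agents. arXiv:2406.12648, 2024.

\bibitem[Edmans and Gabaix(2011)]{edmans}
A.~Edmans and X.~Gabaix. Tractability in incentive contracting. \emph{Review of Financial Studies}, 24(9), 2011.

\bibitem[F{\"o}llmer(1985)]{follmer}
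H.~F{\"o}llmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.

\bibitem[Gill and Levit(1995)]{gill}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[G{\"u}{\c c}l{\"u} et~al.(2026)]{guclu}
A.~G{\"u}{\c c}l{\"u}, S.~Bose, and T.~Ba{\c s}ar. Learning under bounded manipulation for quadratic incentive design. arXiv:2611.26736, 2026.

\bibitem[Haghtalab et~al.(2022)]{haghtalab}
N.~Haghtalab, T.~Lykouris, S.~Nietert, and A.~Wei. Learning in Stackelberg games with non-myopic agents. In \emph{ACM Conference on Economics and Computation}, 2022.

\bibitem[Holmstr{\"o}m and Milgrom(1987)]{holmstrom}
B.~Holmstr{\"o}m and P.~Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55(2), 1987.

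\bibitem[Kyle(1985)]{kyle}
A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53(6), 1985.

\bibitem[Pavan et~al.(2014)]{pavan}
A.~Pavan, I.~Segal, and J.~Toikka. Dynamic mechanism design: a Myersonian approach. \emph{Econometrica}, 82(2), 2014.

\bibitem[Radner(1981)]{radner}
R.~Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. \emph{Econometrica}, 49(5), 1981.

\bibitem[Rahman(2024)]{rahman}
D.~Rahman. Detecting profitable deviations. \emph{Journal of Mathematical Economics}, 2024.

\bibitem[Ratliff and Fiez(2021)]{ratliff}
L.~J. Ratliff and T.~Fiez. Adaptive incentive design. \emph{IEEE Transactions on Automatic Control}, 66(8), 2021.

\bibitem[Rochet(1987)]{rochet}
J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2), 1987.

\bibitem[Rockafellar(1970)]{rockafellar}
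R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3), 1996.

\bibitem[Tanaka et~al.(2013)]{tanaka}
T.~Tanaka, F.~Farokhi, and C.~Langbort. Faithful implementations of distributed algorithms and control laws. arXiv:1309.4372, 2013.

\bibitem[Vasileiou et~al.(2026)]{vasileiou}
G.~Vasileiou, L.~Zhang, and S.~Zhang. A no-regret framework for adaptive incentive design. arXiv:2606.02529, 2026.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Villani(2009)]{villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
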